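\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{The projection algorithm with memory\\ can diverge in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic, randomly reshuffled and remotest projections onto finitely many
closed subspaces of a Hilbert space converge in norm.
We show that Rieger's projection algorithm with memory, which selects
projections by the lengths of its earlier steps, does not have this property.
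It can diverge for every admissible policy and every forward banded initial
matrix with bandwidth between $2$ and $N/19$, where $N$ is the number of
subspaces. The reason is that auxiliary subspaces can force the algorithm
to follow any prescribed order of projections with at most exponential gaps.
\end{abstract}

\section{Introduction}

If a vector is projected successively onto finitely many closed subspaces
of a Hilbert space, and if each subspace is used infinitely often, then the
iterates converge weakly to the projection of the vector onto the
intersection, see \cite{AA}.
Whether they converge in norm depends on the order of the projections.
They do for periodic orders \cite{Halperin}, for orders with bounded gaps
\cite{Sakai}, and for almost every order, see \cite{Melo} and \cite{Thimm}.
They also do when the remotest subspace is selected in every step, which is
a form of a theorem of Jones, see \cite{Jones} and \cite{BK}.
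Recent extensions to countably many subspaces can be found in \cite{EM}.

\medskip

Building on an example for convex sets in \cite{Hundal}, Paszkiewicz
\cite{Paszkiewicz} found five subspaces and an order for which norm convergence
fails. Three subspaces suffice, see \cite{KM} and \cite{KP}, and the phenomenon
is studied further in \cite{Kopecka}.
In these constructions, the order is chosen freely for the purpose of
producing divergence. It is not the output of an algorithm.

\medskip

The projection algorithm with memory (PAM) was introduced by Rieger
\cite{Rieger}. It stores the length of the most recent step for every
permitted transition between two sets, and it takes the transition with the
largest stored value. Rieger proved that PAM uses every set infinitely often
and deduced that it converges in $\R^d$.
We ask whether PAM converges in norm for subspaces of a Hilbert space.
A positive answer seems plausible, because PAM contains cyclic projections as
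a special case and imitates remotest projections.

\medskip

The answer is negative.
Theorem \ref{main} shows that PAM can diverge with the forward banded matrices
proposed in \cite{Rieger}, even with bandwidth $2$, where the only freedom
beyond cyclic projections is to skip the next set.
A single family of subspaces defeats all policies with a given decay
parameter and all ways of breaking ties.
We know of no earlier divergence result for a published adaptive selection rule on
finitely many subspaces.

\medskip

The difficulty is that we may only choose the subspaces, while PAM chooses the
order and reacts to the steps of any example we present to it.
Our main tool, Proposition \ref{steering}, adds auxiliary coordinates whose
step lengths make PAM learn a prescribed order.
The answer depends on the initial matrix: we prove norm convergence
for one sparsity pattern in Section \ref{sec:example}, and we do not settle
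the case in which all transitions are permitted.

\section{The algorithm}

All Hilbert spaces are real, and $P_C$ denotes the projection onto a nonempty
closed convex set $C$. We will use the standard inequality
\begin{equation}\label{fejer}
\|P_Cx-z\|^2\le\|x-z\|^2-\|P_Cx-x\|^2\quad\forall\,z\in C.
\end{equation}

\subsection{Runs of PAM}

The input of PAM consists of closed convex sets $C_1,\ldots,C_N$ with a common
point, a point $x_0\in C_1$, a matrix $D^0\in\R^{N\times N}_{\ge0}$ and a policy
$\phi:\{1,\ldots,N\}\times\R^{N\times N}_{\ge0}\to\R_{\ge0}$.
Starting from $j_0=1$, it computes
\begin{align*}
&j_{k+1}\in\argmax_{n\neq j_k}D^k_{j_k,n},\qquad x_{k+1}=P_{C_{j_{k+1}}}x_k,\\
&D^{k+1}_{j_k,j_{k+1}}=\max\{\|x_{k+1}-x_k\|,\phi(j_k,D^k)\},
\end{align*}
and copies all other entries from $D^k$ to $D^{k+1}$.
We say that PAM \emph{selects} the entry $(j_k,j_{k+1})$ and \emph{visits}
$j_{k+1}$. In \cite{Rieger}, ties are broken at random.
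We call every sequence which obeys the above rules a \emph{run}, and our results
hold for all runs.

\subsection{Subspaces from operators}

We use a classical dilation, compare \cite{Halmos}.
For a self-adjoint operator $0\le M\le I$ on a Hilbert space $F$, let
\[\Gamma(M):=\{((I-M)^{1/2}\xi,M^{1/2}\xi):\xi\in F\}\subset F\times F.\]
This is the range of an isometry $\iota$, so it is a closed subspace with
projection $\iota\iota^*$. In particular, $\Gamma(0)=F\times\{0\}$, and
\begin{equation}\label{dilation}
P_{\Gamma(0)}P_{\Gamma(M)}(\xi,0)=((I-M)\xi,0),\quad
\dist((\xi,0),\Gamma(M))^2=\langle M\xi,\xi\rangle.
\end{equation}

\section{Admissible input}

The following conditions are those of \cite{Rieger}, with the decay
parameter made explicit.

\begin{definition}[admissible input]
A matrix $D\in\R^{N\times N}_{\ge0}$ is admissible if its diagonal vanishes and
its positive entries form a strongly connected directed graph.
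For $\beta\in(0,1)$, a policy $\phi$ is a $\beta$-policy if
$\phi(m,D)\le\beta\max_nD_{m,n}$, and if $\phi(m,D)>0$ whenever this maximum is
positive. A policy is admissible if it is a $\beta$-policy for some $\beta$.
\end{definition}

\begin{definition}[banded matrices]
Let $2\le\omega<N$. A matrix $D\in\R^{N\times N}_{\ge0}$ is $\omega$-banded if
\begin{itemize}
\item[i)] $D_{m,n}>0$ whenever $(n-m)\bmod N\in\{1,2\}$, and
\item[ii)] $D_{m,n}=0$ whenever $(n-m)\bmod N\notin\{1,\ldots,\omega\}$.
\end{itemize}
\end{definition}

These matrices are admissible. They include all positive multiples of the
matrices $D^\rightarrow$ with $2\le\omega<N$ from Example 2 of \cite{Rieger}.
We need only one property of the policy, which is immediate from the
definitions.

\begin{lemma}[updates]\label{update}
Let $D^0$ be admissible, and let $\phi$ be a $\beta$-policy.
Then PAM selects only positive entries. If it selects an entry with value $e$
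and takes a step of length $s$, then the new value $e'$ is positive and satisfies
$s\le e'\le\max\{s,\beta e\}$.
\end{lemma}

Proposition 8 of \cite{Rieger} states that, for admissible input, PAM visits
every index infinitely often. Its proof does not use the dimension.
By \cite{AA}, every run on closed subspaces therefore converges weakly to the
projection of $x_0$ onto their intersection.

\section{Divergence analysis}

Section \ref{sec:tame} provides a divergent product of projections with the
following property, and Section \ref{sec:steer} shows that PAM can be made to
carry out every such product.

\begin{definition}[tame orders]
Let $(i_p)_{p\ge1}$ be a sequence in $\{1,\ldots,q\}$ which takes every value
infinitely often, and write $p':=\min\{r>p:i_r=i_p\}$.
The sequence is a tame order if there is $A>1$ with $p'\le A^p$ for all $p$.
\end{definition}

\subsection{Tame orders can diverge}\label{sec:tame}

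We follow the plan of \cite{Paszkiewicz}, \cite{KM} and \cite{KP}, in which
the iterates are moved along quarter circles and the odd and even quarter
circles are handled by different subspaces.
Since we need a bound on the number of projections, we give an explicit
version.

\begin{lemma}[a quarter turn]\label{turn}
Let $k\ge2$, and let $e_0,\ldots,e_k$ be the standard basis of $\R^{k+1}$.
There are positive definite matrices $U,V\le k^{-2}I$ and a product $W$ of
$\lambda$ factors $I-U$ and $I-V$, both of which occur, such that
\[\|We_0-e_k\|\le16/k,\qquad k^{18k}\le\lambda\le k^{30k}.\]
\end{lemma}

\begin{proof}
Let $\xi_0(x),\ldots,\xi_k(x)$ be the coordinates of $x$ in the basis given by
$b_0:=e_0$, $b_k:=e_k$ and
\[b_j:=\cos(\tfrac{j\pi}{2k})e_0+\sin(\tfrac{j\pi}{2k})e_k+\tfrac1ke_j,
\quad0<j<k.\]
Let $\Pi_j$ be the projection onto $\R b_j$.
We have $\xi_i(x)=kx_i$ for $0<i<k$, as well as
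$|\xi_0(x)|,|\xi_k(x)|\le k\sqrt{k+1}\|x\|$ and $1\le\|b_i\|^2\le2$. Hence
\begin{equation}\label{coord}
\sum_i\xi_i(x)^2\le k^5\|x\|^2,\qquad
\|x-\Pi_jx\|^2\le2k\sum_{i\neq j}\xi_i(x)^2.
\end{equation}
Put $L:=k^9$, $\eps:=k^{-8}L^{-2k}$ and $r:=k^4L^{2k}$, and define symmetric
matrices by
\[\langle Ux,x\rangle:=\eps\sum_iL^{-i}\xi_i(x)^2,\qquad
\langle Vx,x\rangle:=\eps\sum_iL^{i-k}\xi_i(x)^2.\]
They are positive definite with norms at most $\eps k^5\le k^{-2}$.
The matrix $Q_j:=L^jU+L^{k-j}V$ satisfies
\[\langle rQ_jx,x\rangle=k^{-4}\sum_i(L^{j-i}+L^{i-j})\xi_i(x)^2
\ge\tfrac12k^4\|x-\Pi_jx\|^2\]
by \eqref{coord}, and $\langle rQ_jb_j,b_j\rangle=2k^{-4}$.
Let $G_j:=\exp(-rQ_j)$. The inequalities $te^{-2t}\le\frac12$ and
$(1-e^{-t})^2\le t$ for $t\ge0$ give
\[\|(I-\Pi_j)G_j\|\le k^{-2},\qquad
\|\Pi_j(G_j-I)\|=\|(G_j-I)\Pi_j\|\le\sqrt2k^{-2},\]
so $\|G_j-\Pi_j\|\le3k^{-2}$.

We have $L^j\|U\|+L^{k-j}\|V\|\le\gamma:=2k^{-3}L^{-k}\le1$.
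By expansion, each of the contractions $(I-U)^{L^j}(I-V)^{L^{k-j}}$ and
$\exp(-Q_j)$ differs from $I-Q_j$ by at most $e^\gamma-1-\gamma\le\gamma^2$. Thus
\[W_j:=\big((I-U)^{L^j}(I-V)^{L^{k-j}}\big)^r\]
satisfies $\|W_j-G_j\|\le2r\gamma^2=8k^{-2}$, and $W:=W_k\cdots W_1$ satisfies
\[\|W-\Pi_k\cdots\Pi_1\|\le11/k.\]
The angle $\alpha_j$ between $b_{j-1}$ and $b_j$ is acute, and
$1-\cos\alpha_j\le\sin^2\alpha_j\le\|b_j-b_{j-1}\|^2\le5k^{-2}$.
Therefore $\Pi_k\cdots\Pi_1e_0=(\prod_j\cos\alpha_j)e_k$ lies within $5/k$ of
$e_k$. Finally, $k^{18k}\le r\le\lambda\le2krL^k\le k^{30k}$.
\end{proof}

\begin{proposition}[a tame divergent product]\label{tame}
Let $n_0\in\N$. There are closed subspaces $K_1,\ldots,K_5$ of a separable
Hilbert space $Y$ with trivial intersection, an orthonormal sequence
$(g_\ell)_{\ell\ge1}$ in $Y$, a tame order $(i_p)$ and integers
$p_1<p_2<\ldots$ such that
\[\|P_{K_{i_{p_\ell}}}\cdots P_{K_{i_2}}P_{K_{i_1}}y-g_{\ell+1}\|\le\tfrac14
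\quad\forall\,\ell\ge1\]
for every $y$ obtained from $g_1$ by at most $n_0$ projections onto these
subspaces.
\end{proposition}

\begin{proof}
Put $k_\ell:=2^{\ell+1}(n_0+32)$. Let $F$ have an orthonormal basis which consists
of $g_1,g_2,\ldots$ and, for every $\ell$, of $k_\ell-1$ further vectors.
Let $F_\ell$ be spanned by these $k_\ell-1$ vectors, $g_\ell$ and $g_{\ell+1}$.
Lemma \ref{turn} with $k=k_\ell$, $e_0=g_\ell$ and $e_k=g_{\ell+1}$ gives
operators $U_\ell,V_\ell,W_\ell$ on $F_\ell$ and a number $\lambda_\ell$.
The spaces $F_\ell$ with indices of equal parity are mutually orthogonal, so we
can define
\[X_1:=\bigoplus_{\ell\text{ odd}}U_\ell,\quad
X_2:=\bigoplus_{\ell\text{ odd}}V_\ell,\quad
X_3:=\bigoplus_{\ell\text{ even}}U_\ell,\quad
X_4:=\bigoplus_{\ell\text{ even}}V_\ell,\]
extended by zero to $F$. Put $Y:=F\times F$, $K_i:=\Gamma(X_i)$ for $i\le4$, and
$K_5:=\Gamma(0)$, which we identify with $F$.
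By \eqref{dilation}, a common point of these subspaces lies in $F$ and is
orthogonal to all $F_\ell$, so it vanishes.

We list the factors of $W_1,W_2,\ldots$ in the order in which they are applied
and replace each factor $I-X_i$ by the two indices $i,5$.
This defines $(i_p)$, and its $\ell$-th block ends at
$p_\ell:=2(\lambda_1+\ldots+\lambda_\ell)$.
Lemma \ref{turn} gives $2\lambda_\ell\le\lambda_{\ell+1}\le\lambda_\ell^7$.
If $p$ lies in block $\ell\ge2$, then
\[p'\le p_{\ell+2}\le4\lambda_{\ell+2}\le4\lambda_{\ell-1}^{343}\le4p^{343},\]
so the order is tame.

By \eqref{dilation}, we have $\dist(g_1,K_i)\le1/k_1$ for all $i$.
Since projections are nonexpansive, $\|y-g_1\|\le n_0/k_1$.
Block $\ell$ maps $g_\ell$ to $W_\ell g_\ell$, so the distance in the statement
is at most $n_0/k_1+\sum_\ell16/k_\ell=\frac14$.
\end{proof}

\subsection{PAM can be steered}\label{sec:steer}

\begin{proposition}[steering]\label{steering}
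Let $q,\omega\ge2$ and $N\ge(3q+4)\omega$, let $D^0$ be $\omega$-banded, let
$\beta\in(0,1)$, and put $a_i:=3\omega i$ for $i=1,\ldots,q$.
There are $n_0\in\N$ and $\eta>0$ such that, for every tame order $(i_p)$ in
$\{1,\ldots,q\}$, there exist closed subspaces $E_1,\ldots,E_N$ of a separable
Hilbert space $Z$ with trivial intersection and a point $z_0\in E_1$ with the
following property.

Let $K_1,\ldots,K_q$ be closed convex subsets of a Hilbert space $Y$, let
$y_0\in Y$ satisfy $\dist(y_0,\cap_iK_i)\le\eta$, and put
\[C_n:=\begin{cases}K_i\times E_n,&n=a_i,\\
Y\times E_n,&n\notin\{a_1,\ldots,a_q\}.\end{cases}\]
Then, for every $\beta$-policy, every run of PAM from $(y_0,z_0)$ splits into
consecutive finite stages $0,1,2,\ldots$ such that
\begin{itemize}
\item[i)] stage $0$ contains at most $n_0$ visits to $\{a_1,\ldots,a_q\}$, and
\item[ii)] stage $p\ge1$ contains a visit to $a_{i_p}$, and none to $a_j$ with
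$j\neq i_p$.
\end{itemize}
\end{proposition}

Since projections are idempotent, the effect of stage $p$ on the
$Y$-component is exactly $P_{K_{i_p}}$.

\medskip

The idea is to let the transitions which bypass $a_i$ have lengths proportional
to a signal $f_i$. When the signal falls far enough, PAM has to try $a_i$ again.
When it rises, the bypass keeps the largest entries and PAM avoids $a_i$.
We arrange that $f_i$ has a valley in stage $p$ precisely when $i_p=i$.
Rising step lengths are available from the following lemma.

\begin{lemma}[a timer]\label{timer}
For $T\ge1$, there are symmetric $2\times2$ matrices $0\le M,M'\le I$ and
$\xi\in\R^2$ with $\|\xi\|\le2T^{-1/2}$ such that $S:=(I-M')(I-M)$ has no nonzero
fixed point and
\[\langle MS^t\xi,S^t\xi\rangle^{1/2}=T^{-1}(e^{-t/T}-e^{-2t/T})
\quad\forall\,t\in\N.\]
\end{lemma}

\begin{proof}
Put $\mu:=e^{-1/T}$ and $R:=\diag(\mu,1)$. Let $B$ have the eigenvectors $(1,1)$
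and $(1,-1)$ with eigenvalues $\mu$ and $\mu^2$. Since $0\le B\le\mu I\le R$, the
matrices $M:=I-R$ and $M':=I-R^{-1/2}BR^{-1/2}$ lie between $0$ and $I$.
We have $S=R^{-1/2}BR^{1/2}$, so $S$ has the eigenvalues $\mu$ and $\mu^2$, and
the first coordinate of $S^t(0,1)$ is $\frac12\mu^{-1/2}(\mu^t-\mu^{2t})$.
Hence $\xi:=2T^{-1}(e^{1/T}-1)^{-1/2}(0,1)$ has the required properties.
\end{proof}

For the rest of this subsection, we fix the data of Proposition \ref{steering}.
By increasing $\beta$, we may assume that $\beta\ge\frac12$.
Let $\delta$ and $\Delta$ be the smallest and the largest positive entry of
$D^0$, and put
\begin{gather*}
\theta:=2^{-13},\qquad\kappa:=\theta^{-2\omega}\Delta/\delta,\qquad
\Lambda(\rho):=2\omega^2\frac{\ln(16\rho)}{\ln(1/\beta)},\\
n_0:=\lceil q\Lambda(\kappa)\rceil,\qquad\eta:=\theta^{2\omega}\delta/32.
\end{gather*}
These constants do not depend on the order.

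Now let $(i_p)$ be tame, and choose an integer $A\ge4$ with $p'\le A^p$.
Let $T_0$ be an integer which is sufficiently large in terms of
$\omega,\beta,\kappa$ and $A$, and put $T_p:=T_0^{A^p}$. Then
\begin{equation}\label{growth}
T_{p+1}\ge T_p^4,\qquad\ln T_{p'}\le(A\ln T_0)^{A^p}\le T_p,\qquad
\sum_{p\ge1}T_p^{-1}\le\tfrac12.
\end{equation}
We write $r_i:=\min\{p:i_p=i\}$ and define the signals by
\[\psi_p(t):=T_p^{-1}(e^{-t/T_p}-e^{-2t/T_p}),\qquad
f_i(t):=\Big(\sum_{p:\,i_p=i}\psi_p(t)^2\Big)^{1/2}.\]

\begin{lemma}[size of the signals]\label{signals}
Let $p\ge1$ and $i=i_p$.
\begin{itemize}
\item[i)] We have $f_i(t)\le\min\{\frac12,2t/T_{r_i}^2\}$ for $t\ge0$, and
$f_i(t)\ge t/(8T_p^2)$ for $0\le t\le T_p$.
\item[ii)] The numbers $u_p:=T_p\ln T_{p'}$ and $v_p:=u_p/T_{p'}^2$ satisfy
$T_p\le u_p\le T_p^2$ and $v_p\le T_p^{-6}$. Moreover,
\[f_i(t)\le2t/T_{p'}^2\quad\text{for }t\ge2u_p,\qquad
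f_i(t)\ge v_p/8\quad\text{for }1\le t\le T_{p'}.\]
\end{itemize}
\end{lemma}

\begin{proof}
For $x\ge0$, we have $xe^{-2x}\le e^{-x}-e^{-2x}\le\min\{x,e^{-x}\}$, and
\eqref{growth} gives $\sum_{r\ge s}T_r^{-2}\le\frac32T_s^{-2}$ for all $s$.
This proves i). The bounds on $u_p$ and $v_p$ follow from \eqref{growth}.
For $t\ge2u_p$, we have $e^{-t/T_r}\le T_{p'}^{-2}$ for all $r\le p$, so
\[f_i(t)\le\sum_{r\le p}\psi_r(t)+\sum_{r\ge p'}\psi_r(t)
\le\frac1{2T_{p'}^2}+\frac{3t}{2T_{p'}^2}\le\frac{2t}{T_{p'}^2}.\]
The lower bound follows from i) on $[1,T_p]$, and from i) with $p'$ in place of
$p$ on $[u_p,T_{p'}]$. On $[T_p,u_p]$, we have
$\psi_p(t)\ge(2T_pT_{p'})^{-1}\ge v_p/2$.
\end{proof}

\noindent\emph{The auxiliary subspaces.}
Taking the direct sum of the timers from Lemma \ref{timer} with $T=T_p$ over all
$p$ with $i_p=i$, we obtain operators $M_i,M_i',S_i$ on a separable Hilbert space
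$H_i$ and a vector $\xi_i\in H_i$ with
$\langle M_iS_i^t\xi_i,S_i^t\xi_i\rangle=f_i(t)^2$.
Put $c_i:=\delta T_{r_i}^2/T_0$, and give the indices
\begin{equation}\label{list}
a_i-2\omega+1,\quad a_i-2\omega+2,\quad\ldots,\quad a_i-1,\quad a_i+1,\quad a_i
\end{equation}
the weights $c_i,\theta c_i,\ldots,\theta^{2\omega}c_i$, in this order.
These lists are disjoint for different $i$. We denote the weight of $n$ by $w_n$
and put $w_n:=0$ for all unlisted indices.
Let $J_1:=\{1,\ldots,\omega\}$, and divide the last $3\omega$ indices into
consecutive intervals $J_2<J_3<J_4$ of size $\omega$.

The space $Z$ has one factor $H_i\times H_i$ for every $i$ and every index $n$ in
\eqref{list}. The subspace $E_j$ is the product whose component in this factor is
\[\begin{cases}
\Gamma(0),&j\in J_1\cup J_3,\\
\Gamma(M_i),&j=n\text{ or }j\in J_2,\\
\Gamma(M_i'),&j\in J_4,\\
H_i\times H_i,&\text{otherwise},\end{cases}\]
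and the component of $z_0$ is $(w_nS_i^{2T_0}\xi_i,0)$.
Since no $S_i$ has a nonzero fixed point, \eqref{dilation} shows that
$\cap_jE_j=\{0\}$.

\medskip

\noindent\emph{Laps.}
Fix sets $K_i$, a point $y_0$, a policy and a run as in Proposition
\ref{steering}. We divide $(j_k)$ into maximal increasing segments, which we call
\emph{laps} and number $2T_0,2T_0+1,\ldots$
As $D^0$ is $\omega$-banded, every lap meets every interval of $\omega$
consecutive indices in $\{1,\ldots,N\}$, and in particular $J_1,\ldots,J_4$.
Up to immediate repetitions, a lap therefore projects the factor belonging to
$n$ onto $\Gamma(0),\Gamma(M_i),\Gamma(0),\Gamma(M_i')$, \emph{whether or not it
visits $n$}. By \eqref{dilation}, this component equals $(w_nS_i^t\xi_i,0)$ when
lap $t$ leaves $J_1$.

Consider the rows $R_i:=\{a_i-2\omega,\ldots,a_i-1\}$.
A transition from $m\in R_i$ ends at an index $n$ with
$a_i-2\omega<n<a_i+\omega$. This index lies neither in $J_1,\ldots,J_4$ nor in
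the list \eqref{list} of another $i$.
In lap $t$, the $Z$-component of the step thus has length $w_nf_i(t)$.
Its $Y$-component vanishes unless $n=a_i$, and has length at most $\eta$ by
\eqref{fejer}.

Put $m^+:=m+1$ for $m\in R_i\setminus\{a_i-1\}$ and $(a_i-1)^+:=a_i+1$.
We call the transition and the entry $(m,m^+)$ \emph{regular}, and every other
transition from $m$ a \emph{deviation}.
\emph{From now on, the entries of row $m\in R_i$ and the lengths of steps from $m$
are measured in units of $w_{m^+}$.}
This affects neither the selection rule nor Lemma \ref{update}.
If $\sigma$ denotes the length of the $Y$-component, the length $s$ of a step
from $R_i$ in lap $t$ satisfies
\begin{equation}\label{lengths}
\begin{aligned}
&s=f_i(t)&&\text{for a regular transition},\\
&s\le\theta f_i(t)+\sigma&&\text{for a deviation},\\
&s\ge\theta f_i(t)&&\text{for the transition }(a_i-1,a_i).
\end{aligned}
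\end{equation}
Every visit to $a_i$ is a deviation from one of the \emph{inner rows}
$a_i-\omega,\ldots,a_i-1$.
A lap without deviations from $R_i$ visits all inner rows, because it meets
$\{a_i-2\omega,\ldots,a_i-\omega-1\}$.

\begin{lemma}[a rising signal locks out a set]\label{lock}
Fix $i$, and let $v>0$, $\rho\ge1$, $u\ge T_0$ and $T\ge128u$ satisfy
$u>2\Lambda(\rho)+1$. Assume that
\begin{itemize}
\item[a)] the initial regular entries of the rows $R_i$ are at least $v/8$, and
$f_i(t)\ge v/8$ in all laps $t<128u$,
\item[b)] $vt/(8u)\le f_i(t)\le2vt/u$ for $2u\le t\le T$, and
\item[c)] the entries of the rows $R_i$ are at most $\rho v$ in all laps $t<128u$.
\end{itemize}
Call a lap quiet if $\sigma\le v/32$ for all its steps from $R_i$.
\begin{itemize}
\item[i)] An interval of quiet laps in $[2u,128u)$ contains at most
$\Lambda(\rho)$ deviations from $R_i$.
\item[ii)] If $J$ is $[2u,3u)$ or $[3u,4u)$, and if all laps in $J$ are quiet, then
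all entries of the inner rows are at most $8v$ at the end of $J$.
\item[iii)] If all laps in $[3u,128u)$ are quiet, then no lap in $[128u,T]$
visits $a_i$.
\end{itemize}
\end{lemma}

\begin{proof}
i) By a) and Lemma \ref{update}, the regular entries are at least $v/8$ in all
laps $t<128u$. So every selected entry has a value $e\ge v/8$.
By b) and \eqref{lengths}, a deviation in the given interval has length at most
\[256\theta v+v/32=v/16\le\beta e,\]
and it replaces $e$ by at most $\beta e$. In view of c), a given entry is
selected in at most
\[1+\frac{\ln(8\rho)}{\ln(1/\beta)}\le\frac{\ln(16\rho)}{\ln(1/\beta)}\]
deviations, and the rows $R_i$ have at most $2\omega^2$ positive entries.

ii) During $J$, all steps from $R_i$ have length at most $8v$, so a selected value
$e$ is replaced by at most $\max\{8v,\beta e\}$.
The same count as before shows that values above $8v$ are selected at most
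$\Lambda(\rho)$ times. Since $J$ contains more than $2\Lambda(\rho)$ laps, one of
them contains neither such a selection nor a deviation from $R_i$.
This lap visits every inner row and finds a row maximum of at most $8v$.
The bound persists until the end of $J$.

iii) By ii), the non-regular entries of the inner rows are at most $8v$ at the end
of $[3u,4u)$. By the proof of i), they do not increase in the laps $[4u,128u)$.
By i), some lap in $[127u,128u)$ contains no deviation from $R_i$, so it rewrites
the regular entries of all inner rows. Assumption b) gives
\[f_i(t)\ge127v/8>8v\quad\text{for }127u\le t\le T.\]
After that lap, the regular entry is therefore the unique maximum in every inner
row. It is selected at the next visit to the row and replaced by another value
above $8v$, and this continues up to lap $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{steering}]
Let stage $0$ consist of the laps $[2T_0,T_1)$, and stage $p\ge1$ of the laps
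$[T_p,T_{p+1})$.

For every $i$, we first apply Lemma \ref{lock} with
\[u=T_0,\qquad v=T_0/T_{r_i}^2=\delta/c_i,\qquad\rho=\kappa,\qquad T=T_{r_i}.\]
The units $w_{m^+}$ lie in $[\theta^{2\omega}c_i,c_i]$. Hence the positive initial
entries of the rows $R_i$ lie in $[v,\kappa v]$, and we always have
$\sigma\le\eta/(\theta^{2\omega}c_i)=v/32$. So all laps are quiet.
Lemma \ref{signals}(i) gives b) and the rest of a). Assumption c) holds because
the steps from $R_i$ in laps $t<128u$ have length at most $256v\le\kappa v$.
Thus $a_i$ is visited at most $\Lambda(\kappa)$ times before lap $128T_0$, and
\begin{equation}\label{first}
a_i\text{ is not visited in the laps }[128T_0,T_{r_i}].
\end{equation}
This proves statement i). Since $T_0$ is large, it also shows that the positive
initial entries of the rows $R_i$ lie in $[T_{r_i}^{-2},1]$.
All steps from $R_i$ have length at most $\frac12+v/32\le1$, so the entries of
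these rows never exceed $1$.

We now prove by induction on $p$ that statement ii) holds for stage $p$ and that
\begin{equation}\label{later}
a_{i_p}\text{ is not visited in the laps }[T_{p+1},T_{p'}].
\end{equation}
Put $i:=i_p$. For $j\neq i$, either $p<r_j$, or $r<p<r'$ for some $r$ with
$i_r=j$. By \eqref{first} or the induction hypothesis \eqref{later}, the index
$a_j$ is not visited in stage $p$.

We apply Lemma \ref{lock} with
\[u=u_p,\qquad v=v_p,\qquad\rho=1/v_p,\qquad T=T_{p'}.\]
Assumptions a)--c) follow from Lemma \ref{signals}, the above bounds on the
entries, and $r_i\le p$.
We have $\Lambda(\rho)\le\Lambda(T_{p'}^2)\le c\ln T_{p'}$, where $c$ depends
only on $\omega$ and $\beta$. For large $T_0$, the inequalities
$u>2\Lambda(\rho)+1$ and $128u\le T_{p+1}$ therefore hold for all $p$.

Suppose that $a_i$ is not visited in the laps $[T_p,3u)$.
Then the laps $[2u,3u)$ are quiet, and by Lemma \ref{lock}(ii), the entry
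$(a_i-1,a_i)$ is at most $8v\le8T_p^{-6}$ at their end.
However, this entry either has its initial value, or it was last written in a lap
$t<T_p$. By \eqref{lengths} and Lemma \ref{signals}(i), it is at least
$\theta/(8T_p^2)$ in both cases. This is a contradiction for large $T_0$.

Hence $a_i$ is visited in a lap in $[T_p,3u)$, which proves ii).
From this visit until the end of stage $p$, the $Y$-component lies in $K_i$ and
does not move. So the laps $[3u,128u)$ are quiet, and Lemma \ref{lock}(iii) gives
\eqref{later}.
\end{proof}

\subsection{Divergence of PAM}

Our main result follows from the two propositions.

\begin{theorem}[divergence of PAM]\label{main}
Let $H$ be an infinite-dimensional Hilbert space, let $\omega\ge2$ and
$N\ge19\omega$, let $D^0\in\R^{N\times N}_{\ge0}$ be $\omega$-banded, and let
$\beta\in(0,1)$.
There are closed linear subspaces $C_1,\ldots,C_N\subset H$ with
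$\cap_jC_j=\{0\}$ and a point $x_0\in C_1$ such that, for every $\beta$-policy,
every run of PAM satisfies $\inf_k\|x_k\|>0$ and does not converge in norm.
\end{theorem}

\begin{proof}
Take $n_0$ and $\eta$ from Proposition \ref{steering} with $q=5$.
For this $n_0$, take the subspaces $K_i$, the vectors $g_\ell$ and the order from
Proposition \ref{tame}, and apply Proposition \ref{steering} with $y_0=\eta g_1$.
The resulting sets $C_n$ are closed subspaces with trivial intersection of the
separable space $Y\times Z$, which we embed isometrically into $H$.

Stage $0$ applies at most $n_0$ projections to $y_0$, and stage $p$ applies
$P_{K_{i_p}}$. At the end of stage $p_\ell$, the $Y$-component is therefore within
$\eta/4$ of $\eta g_{\ell+1}$. These iterates have mutual distances of at least
$(\sqrt2-\frac12)\eta$. Since $\|x_k\|$ is nonincreasing, we also obtain
$\|x_k\|\ge\frac34\eta$ for all $k$.
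\end{proof}

On the same subspaces, the two benchmark methods of \cite{Rieger} converge to $0$
in norm: cyclic projections by \cite{Halperin}, and projections in randomly
reshuffled cycles by \cite{Sakai}.
As bandwidth $1$ yields cyclic projections, the condition $\omega\ge2$ cannot be
weakened.

\section{An example with norm convergence}\label{sec:example}

The construction above controls several rows of $D^k$ independently.
We show that PAM does converge in the simplest case in which all decisions are
made in a single row. The proof adapts the argument of \cite{Jones}, using the
fact that the smaller of the two stored values never increases.

\begin{proposition}[three subspaces on a path]
Let $C_1,C_2,C_3$ be closed subspaces of a Hilbert space, let the positive entries
of $D^0$ be $(1,2)$, $(1,3)$, $(2,1)$ and $(3,1)$, and let $\phi$ be a
$\beta$-policy. Then every run of PAM converges in norm.
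\end{proposition}

\begin{proof}
Write $P_n:=P_{C_n}$, $y_k:=x_{2k}\in C_1$, $n_k:=j_{2k+1}$ and
$s_k:=\dist(y_k,C_{n_k})$, so that $y_{k+1}=P_1P_{n_k}P_1y_k$.
Let $e_k\ge\tau_k$ be the two positive entries in the first row of $D^{2k}$.
By Lemma \ref{update},
\[\tau_{k+1}\le\tau_k,\qquad
e_{k+1}^2+\tau_{k+1}^2\le\beta^2e_k^2+\tau_k^2+s_k^2.\]
Since $\sum_ks_k^2<\infty$ by \eqref{fejer}, it follows that $\sum_ke_k^2<\infty$.

Both $2$ and $3$ are visited infinitely often. Let $0=k_0<k_1<\ldots$ be the
starting points of the maximal blocks on which $n_k$ is constant, and put
$z_r:=y_{k_r}$ and $d_r:=(\|z_r\|^2-\|z_{r+1}\|^2)^{1/2}$.
Then $\sum_rd_r^2<\infty$. Every operator $0\le B\le I$ satisfies
$(I-B)^2\le I-B^2$, so
\begin{equation}\label{block}
\|y_k-z_r\|\le d_r\quad\text{for }k_r\le k\le k_{r+1}.
\end{equation}
If $k=k_{r+1}-1$, then the value written into the first row becomes the smaller
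of its two positive entries, which gives
\begin{equation}\label{exit}
\dist(z_{r+1},C_{n_k})\le\|y_{k+1}-P_{n_k}y_k\|\le s_k\le\tau_{k_{r+1}}.
\end{equation}

Let $r<R$ and $n:=n_{k_r}$. One of the points $z_{R-1}$ and $z_R$, say $z$, ends a
block which uses $C_n$ and is not earlier than block $r$.
For $k_r\le k<k_{r+1}$, statement \eqref{exit} yields
$\dist(z,C_n)\le\tau_k\le e_k$, and hence
\[|\langle y_k-y_{k+1},z\rangle|=|\langle y_k-P_ny_k,z-P_nz\rangle|\le s_ke_k.\]
As $\|z-z_R\|\le d_{R-1}$, we obtain
\[|\langle z_r-z_{r+1},z_R\rangle|\le\sum_{k_r\le k<k_{r+1}}s_ke_k+d_rd_{R-1}.\]
For $L<R$, summation gives
\[\|z_L-z_R\|^2=\|z_L\|^2-\|z_R\|^2-2\langle z_L-z_R,z_R\rangle
\le\eps_L+2d_{R-1}\sum_{r<R}d_r,\]
where $\eps_L:=\sum_{r\ge L}d_r^2+2\sum_{k\ge k_L}s_ke_k\to0$.
The last term is at most a constant times $\sqrt R\,d_{R-1}$, which has limit
inferior zero. Thus $\|z_L-z_{L'}\|\le\sqrt{\eps_L}+\sqrt{\eps_{L'}}$ for all
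$L,L'$, and $(z_r)$ converges. By \eqref{block} and $s_k\to0$, so does $(x_k)$.
\end{proof}

\section{Conclusion}

For closed subspaces of a Hilbert space, PAM always converges weakly, but no
admissible policy guarantees convergence in norm.
Replacing current distances by remembered step lengths can thus destroy a property
which the remotest, the cyclic and the reshuffled rule all have.

Two questions remain open. Our construction needs $N\ge38$ subspaces, and we have
not determined the smallest possible number. It also relies on the fact that the
indices are traversed in laps, so it covers neither the two-sided banded matrices
of \cite{Rieger} nor the matrix which permits all transitions.

\end{document}
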